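\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\fu}{\overline f}
\newcommand{\fl}{\underline f}
\newcommand{\muu}{\overline\mu}
\newcommand{\mul}{\underline\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Contextual Combinatorial Conservative Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative bandit learner must keep its cumulative reward above a fraction $1-\alpha$ of that of a baseline, which earns $\mu_0$ per round. For contextual combinatorial bandits in dimension $d$, Zhang, Li, Liu and Zhang bounded the regret by $O(d\sqrt T\log T)$ plus a price for this constraint. When the contexts vary, that price is of order $d^2/(\alpha\mu_0)^2$ in the worst case, up to logarithms, and later bounds keep the quadratic dependence. We give a deterministic algorithm with regret
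\[
O\Big(d\sqrt{T\log T}+\frac{d^2}{\alpha\mu_0}\log\frac{\ee}{\alpha\mu_0}\Big)
\]
for normalized rewards and $d\gtrsim\log\log(T/\alpha\mu_0)$. It allows adaptively chosen contexts and needs no lower bound on the baseline's gap. The same guarantee holds when $\mu_0$ is unknown. We also prove a lower bound showing that both terms, including their logarithms, are optimal up to universal constants.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner finds out the value of an action only by taking it. In the combinatorial version, an action is a set of arms, such as a slate of recommendations, and every arm in the set returns an observation. In the contextual version, the arms are described by feature vectors that change from round to round, and their expected weights are linear in these features.

Such a learner often replaces a policy that already works, and it is not allowed to fall far behind that policy while it learns. Conservative bandits \cite{wu,kazerouni} express this by a revenue constraint: at all times, the cumulative reward must be at least $1-\alpha$ times the baseline's. Each baseline round then saves an amount $\eps=\alpha\mu_0$, which can be spent on exploration.

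Zhang, Li, Liu and Zhang \cite{zhang} introduced this constraint into contextual combinatorial bandits. Suppose that the gap between the best action and the baseline always lies in $[\Dmin,\Dmax]$. With the other parameters held constant, the explicit form of their main theorem \cite[Appendix F]{zhang} is
\begin{equation}\label{eq:old}
R(T)=O\Big(d\sqrt T\log T+\frac{d^2\,\Dmax}{\eps(\eps+\Dmin)}\log T\Big).
\end{equation}
If the gap never changes, this is optimal up to logarithms \cite{yang}. With changing contexts, however, one round in which the baseline is optimal forces $\Dmin=0$. The second term then grows like $1/\eps^2$.

This paper has four contributions. (1) We give an algorithm that satisfies the revenue constraint and, for $d\gtrsim\log\log(T/\eps)$, has regret
\begin{equation}\label{eq:new}
R(T)=O\Big(d\sqrt{T\log T}+\frac{d^2\,\Dmax}{\eps(\eps+\Dmax)}\log\Big(\ee+\frac1{\eps+\Dmin}\Big)\Big).
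\end{equation}
The smallest gap now appears only in a logarithm. The price of the constraint falls from $1/\eps^2$ to $(1/\eps)\log(1/\eps)$, and it does not grow with $T$. To our knowledge this is new even when one arm is played per round. (2) We construct a confidence ellipsoid whose squared radius is $O(d+\log\log T)$ in place of $O(d\log T)$, and which still obeys the elliptical potential bound. It accounts for the better first term and for the single logarithm in the second. (3) We obtain the same bound without knowing $\mu_0$. (4) We prove a matching lower bound, which holds even for contexts fixed in advance.

\section{Related Work}

Contextual combinatorial bandits were formulated by Qin, Chen and Zhu \cite{qin}. Takemura et al.\ \cite{takemura} found the optimal rate for additive rewards, up to logarithms. For linear bandits with one arm per round and no constraint, the standard optimistic algorithm has regret $O(d\sqrt T\log T)$ \cite{abbasi}. Li, Wang and Zhou \cite{li} proved a lower bound of order $d\sqrt{T\log T}$, and Feel-Good Thompson sampling attains that order in expectation \cite{fgts}. Thus the first term of \eqref{eq:new} is a known rate in that special case. Here it is reached by optimism, with high probability, for nonlinear set rewards and under the constraint. Jin \cite{jin} treats unconstrained problems with few adaptively chosen arms.

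Conservative bandits were introduced by Wu et al.\ \cite{wu} and extended to linear rewards in \cite{kazerouni,garcelon}. The price in \cite{kazerouni} has the form of the second term of \eqref{eq:old}, with a squared logarithm independent of $T$ in place of $\log T$. In combinatorial models, prices independent of $T$ were obtained by Wang et al.\ \cite{wang}, with higher powers of $d$ and $1/\eps$, and by Du, Wang and Huang \cite{du}, for fixed features and a constraint on realized rewards. For a fixed gap $\Delta$, Yang et al.\ \cite{yang} proved the lower bound $\Omega(d\sqrt T+d^2\Delta/(\eps(\eps+\Delta)))$ and matched it up to logarithms.

For changing contexts, the regression-based bounds of Deb, Ghavamzadeh and Banerjee \cite{deb} again contain $1/(\eps(\eps+\Dmin))$, and their bounds for dueling feedback \cite{deb2} contain $1/\alpha^2$. The former is sometimes abbreviated to $1/\alpha$, which treats $\Dmin$ as a positive constant. Cheng \cite{cheng} studies tighter safety certificates for an uncertain baseline.

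Several of our tools adapt earlier ideas. Sorting rounds by dyadic confidence width goes back to Auer \cite{auer}, who used it to obtain independent samples. Updating an estimator only on uncertain rounds comes from selective sampling \cite{cesa}. Our estimator uses the mixture inequality and determinant-based epochs of \cite{abbasi}. It discounts old data, as is done for drifting parameters in \cite{russac}, and its analysis resembles the volume argument of the ellipsoid method as used in \cite{cohen}. The lower bound combines the staged contexts of \cite{li}, the budget argument of \cite{wu,yang}, and a Gaussian prior as in \cite{rusm,jin}.

\section{Problem Formulation}

We use the model of \cite{zhang}. There are a set $E$ of $M$ base arms and a conservative action $A_0$, which consists of at most $K$ further arms. The feasible actions form a family $\Theta$ of sets of size at most $K$, with $A_0\in\Theta$. In \cite{zhang}, $\Theta=\{A_0\}\cup\{A\subseteq E:|A|\le K\}$; our upper bound allows any family.

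At round $t$ the learner sees a vector $x_{t,e}\in\mathbb R^d$ with $\|x_{t,e}\|_2^2\le L$ for every arm $e$. These vectors may depend on the past. The learner plays $A_t\in\Theta$ and observes
\[
w_{t,e}=w^*_{t,e}+\eta_{t,e}\quad(e\in A_t),\qquad w^*_{t,e}=\theta_*^\top x_{t,e},
\]
where $\theta_*$ is unknown and $\|\theta_*\|_2\le S$. Let $\mathcal F_t$ contain the past, the current contexts and $A_t$. We assume that, for every $\mathcal F_t$-measurable vector $\gamma$,
\begin{equation}\label{eq:noise}
\mathbb E\Big[\exp\Big(\sum_{e\in A_t}\gamma_e\eta_{t,e}\Big)\,\Big|\,\mathcal F_t\Big]\le\exp(\|\gamma\|_2^2/2).
\end{equation}
This holds for conditionally independent $1$-sub-Gaussian noise.\footnote{The condition in \cite{zhang} is stated arm by arm, but its use of \cite{abbasi} requires a joint condition such as \eqref{eq:noise}. Under the arm-by-arm condition alone, H\"older's inequality gives \eqref{eq:noise} after all weights are divided by $\sqrt K$. Theorem 1 then holds with $P\sqrt K$ and $S/\sqrt K$ in place of $P$ and $S$.}

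The expected reward of $A$ is $f(A,w_t^*)\ge0$. The known function $f(A,w)$ depends only on the coordinates $w|_A$ and has two properties.
\begin{itemize}
\item \textbf{Monotonicity.} It is non-decreasing in each coordinate of $w$.
\item \textbf{Lipschitz continuity.} $|f(A,w)-f(A,w')|\le P\,\|(w-w')|_A\|_2$.
\end{itemize}

The baseline earns $f(A_0,w_t^*)=\mu_0>0$ in every round. For a given $\alpha\in(0,1)$, the \emph{revenue constraint} is
\begin{equation}\label{eq:constraint}
\sum_{s=1}^tf(A_s,w_s^*)\ge(1-\alpha)\mu_0t\qquad\text{for all }t.
\end{equation}
Let $f_t^*=\max_{A\in\Theta}f(A,w_t^*)$. The baseline gap $\Delta_t=f_t^*-\mu_0$ satisfies $0\le\Dmin\le\Delta_t\le\Dmax$, and the learner is told neither bound. The regret is $R(T)=\sum_{t\le T}[f_t^*-f(A_t,w_t^*)]$. We write
\[
\eps=\alpha\mu_0,\qquad \tau=\eps+\Dmin,\qquad \rho=\frac{\Dmax}{\eps+\Dmax}\le1,\qquad Q=KLS^2 .
\]

\section{Algorithms}

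Both algorithms use the following \emph{rescaled estimator}. Fix $\delta\in(0,1)$ and let
\[
h_k=4d+2\log(4k^2/\delta)\quad(k\ge1),\qquad \lambda=h_1/S^2 .
\]
The state is $(\hat\theta,V,D,k)$, initially $(0,\lambda I,0,1)$. An \emph{update} with observations $(x_e,w_e)_{e\in A}$ has two steps.
\begin{enumerate}
\item With $V'=V+\sum_ex_ex_e^\top$, set
\[
\hat\theta\leftarrow V'^{-1}\Big(V\hat\theta+\sum_ew_ex_e\Big),\qquad D\leftarrow D+\log\frac{\det V'}{\det V},\qquad V\leftarrow V'.
\]
\item If $D\ge h_k$, end epoch $k$: set $V\leftarrow\frac{h_k}{6D}V$, and then $D\leftarrow0$ and $k\leftarrow k+1$.
\end{enumerate}
For a vector $x$, the estimator reports the interval $\hat\theta^\top x\pm\sqrt{6h_k}\,\|x\|_{V^{-1}}$.

Step 1 is ordinary ridge regression. Step 2 brings the error, measured in the norm of $V$, back to its size at the start of the epoch. We will see that it gives up at most half of the epoch's growth in $\log\det V$.

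\begin{algorithm}[t]
\caption{Scale-wise Conservative UCB}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} rescaled estimators $\mathsf E_1,\mathsf E_2$; counters $c_j\leftarrow0$ for $j\in\mathbb Z$
\FOR{$t=1,2,\dots$}
\STATE For each arm $e$, let $[\underline w_{t,e},\overline w_{t,e}]$ be the intersection of $[-S\sqrt L,S\sqrt L]$ with the intervals of $\mathsf E_1$ and $\mathsf E_2$ for $x_{t,e}$
\STATE Define $\fl_t(A)=f(A,\underline w_t)$ and $\fu_t(A)=f(A,\overline w_t)$
\STATE Replace $\fl_t(A_0)$ and $\fu_t(A_0)$ by $\mu_0$\label{line:known}
\STATE $\mul_t\leftarrow\fl_t(A_0)$, \ $\muu_t\leftarrow\fu_t(A_0)$, \ $B_t\leftarrow\arg\max_{A\in\Theta}\fu_t(A)$, \ $W_t\leftarrow\fu_t(B_t)-\fl_t(B_t)$
\IF{$\fl_t(B_t)\ge(1-\alpha)\muu_t$}\label{line:free}
\STATE Play $B_t$ and update $\mathsf E_1$ \hfill(\emph{free} round)
\ELSIF{$\muu_t-\mul_t>W_t$}
\STATE Play $A_0$ and update $\mathsf E_1$ \hfill(\emph{calibration} round)
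\ELSE
\STATE $j\leftarrow\lceil\log_2W_t\rceil$, \ $c_j\leftarrow c_j+1$ \hfill(the round has \emph{level} $j$)
\IF{$\max\{\fl_t(B_t),0\}\ge(1-\alpha c_j)\muu_t$}\label{line:paid}
\STATE Play $B_t$, update $\mathsf E_2$, and set $c_j\leftarrow0$ \hfill(\emph{paid} round)
\ELSE
\STATE Play $A_0$ \hfill(\emph{waiting} round)
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Learning with Conservative Reward Known}

The algorithms of \cite{kazerouni,zhang} keep one budget and explore whenever it suffices. Savings made in rounds where the baseline is very poor can then be spent on resolving small differences elsewhere.

\textbf{Algorithm 1} instead keeps one counter for each dyadic scale of the confidence width $W_t$. Savings made at a scale are spent only at that scale. At width $W$, the learner waits $O(W/\eps)$ rounds before it explores, and each of those rounds has regret $O(W)$. One exploration therefore costs $O(W^2/\eps)$, and sums of squared widths are what the elliptical potential controls.

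A round takes one maximization over the actions and $O((M+K)d^2+d^3)$ further arithmetic operations. No past contexts are stored.

\subsection{Learning with Conservative Reward Unknown}

\textbf{Algorithm 2} is Algorithm 1 with line \ref{line:known} deleted, so it never uses $\mu_0$. Calibration rounds occur only in this version. They sample the baseline when it is more uncertain than the optimistic action.

In either algorithm, if an intersection is empty or $\muu_t\le0$, the learner simply plays $A_0$. This never happens on the event $\mathcal E$ defined below. Otherwise every round that is assigned a level has $W_t>\alpha\muu_t>0$, so the level is well defined.

\section{Regret Analysis}

The analysis covers both algorithms. The first lemma, proved in Appendix A, shows that rescaling keeps the radius small.

\begin{lem}\label{lem:conf}
For each of the two estimators, with probability at least $1-\delta/2$, its state at the start of every round satisfies $\|\hat\theta-\theta_*\|_V^2\le6h_k$.
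\end{lem}

Let $\mathcal E$ be the event that this holds for both estimators, so $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, Cauchy--Schwarz and monotonicity give $\fl_t(A)\le f(A,w_t^*)\le\fu_t(A)$ for all $A\in\Theta$. In particular,
\begin{equation}\label{eq:opt}
\mul_t\le\mu_0\le\muu_t\le\fu_t(B_t),\qquad f_t^*\le\fu_t(B_t).
\end{equation}
For either estimator, in its state at the start of round $t$, put $z_t(A)=\sum_{e\in A}\|x_{t,e}\|_{V^{-1}}^2$. Lipschitz continuity gives
\begin{equation}\label{eq:width}
\fu_t(A)-\fl_t(A)\le\min\Big\{P\sqrt{24h_kz_t(A)},\ 2P\sqrt Q\Big\}.
\end{equation}

Call $\log(\det V'/\det V)$ the \emph{gain} of an update. The next lemma shows that rescaling costs only a factor of two in the usual potential bound.

\begin{lem}\label{lem:pot}
An update with action $A$ at round $t$ has gain at least $\frac12\min\{1,z_t(A)\}$. After $n$ updates, the total gain $\Gamma$ and the epoch index $k$ satisfy
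\[
4d(k-1)\le\Gamma\le2d\log\Big(1+\frac{nQ}{dh_1}\Big).
\]
\end{lem}

\begin{proof}
For positive semidefinite $X$ we have $\det(I+X)\ge1+\operatorname{tr}X$. The gain is therefore at least $\log(1+z_t(A))\ge\frac12\min\{1,z_t(A)\}$. Every completed epoch has gain at least $4d$, which gives the left inequality.

Suppose that epoch $i$ ends with gain $D=uh_i$, where $u\ge1$. Rescaling lowers $\log\det V$ by
\[
d\log(6u)\le2du=2dD/h_i\le D/2 .
\]
Hence $\log\det(V/\lambda)\ge\Gamma/2$ at all times. Rescaling also lowers the trace, so $\operatorname{tr}V\le\lambda d+nKL$. The AM--GM inequality gives $\log\det(V/\lambda)\le d\log(1+nKL/(\lambda d))$, and $KL/\lambda=Q/h_1$.
\end{proof}

Define
\begin{align*}
\ell_T&=\log\Big(\ee+\frac{TQ}{d^2}\Big), & H_T&=h_1+4\log(2\ell_T),\\
\ell_*&=\log\Big(\ee+\frac Qd\Big(1+\frac{P^2h_1}{\tau^2}\Big)\Big), & H_*&=h_1+4\log(9\ell_*).
\end{align*}
Note that $h_k=h_1+4\log k$. By Lemma \ref{lem:pot}, during the first $T$ rounds each estimator has $\Gamma\le2d\ell_T$ and $k\le2\ell_T$. So for each estimator,
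\begin{equation}\label{eq:potT}
h_k\le H_T,\qquad\sum_{t\le T\text{ at which it is updated}}\min\{1,z_t(A_t)\}\le4d\ell_T .
\end{equation}

We turn to the counters. Cut the sequence of rounds of level $j$ after each paid round, and call the pieces \emph{blocks}. A \emph{complete} block consists of zero or more waiting rounds followed by one paid round. At any time each level has at most one incomplete block, and it contains only waiting rounds.

\begin{lem}\label{lem:safe}
On $\mathcal E$, the revenue constraint \eqref{eq:constraint} holds for all $t$.
\end{lem}

\begin{proof}
Fix a time, and consider the blocks formed up to that time. A round outside the complete blocks either is free or plays $A_0$. In both cases it earns at least $(1-\alpha)\mu_0$.

A complete block of $c$ rounds that ends at round $s$ earns $(c-1)\mu_0+f(B_s,w_s^*)$. This is at least $(1-\alpha)c\mu_0$ provided that $f(B_s,w_s^*)\ge(1-\alpha c)\mu_0$. If $\alpha c\ge1$, that follows from $f(B_s,w_s^*)\ge0$. If $\alpha c<1$, line \ref{line:paid} and \eqref{eq:opt} give
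\[
f(B_s,w_s^*)\ge\max\{\fl_s(B_s),0\}\ge(1-\alpha c)\muu_s\ge(1-\alpha c)\mu_0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:block}
On $\mathcal E$, every waiting or paid round satisfies $\Delta_t+\eps<2W_t$. The waiting rounds of any block of level $j$ have total regret at most
\[
\min\Big\{\frac{2\rho\,4^j}{\eps},\ \frac{\Dmax}{\alpha}\Big\}.
\]
\end{lem}

\begin{proof}
Such a round is not free, so $\fl_t(B_t)<(1-\alpha)\muu_t$. It is not a calibration round, so $\muu_t\le\mu_0+W_t$. By \eqref{eq:opt},
\[
\mu_0+\Delta_t\le W_t+\fl_t(B_t)<W_t+(1-\alpha)(\mu_0+W_t).
\]
This proves the first claim. Since $\Delta_t/(\Delta_t+\eps)\le\rho$, a waiting round of level $j$ has regret $\Delta_t\le\min\{\rho2^{j+1},\Dmax\}$.

Let $t$ be the last waiting round of the block, if there is one, and let $c$ be the number of waiting rounds. The test on line \ref{line:paid} failed at round $t$ with $c_j=c$. Its left side is non-negative, so $c<1/\alpha$. The failure also gives
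\[
c\eps\le\alpha c\,\muu_t<\muu_t-\fl_t(B_t)\le W_t\le2^j .
\]
Multiplying these bounds on $c$ by the bounds on the regret per round proves the second claim.
\end{proof}

The estimator $\mathsf E_2$ is thus updated only when $W_t>\tau/2$. This bounds its total gain independently of the horizon, as shown in Appendix B.

\begin{lem}\label{lem:free}
On $\mathcal E$, the estimator $\mathsf E_2$ satisfies $\Gamma\le32d\ell_*$ and $h_k\le H_*$ at all times.
\end{lem}

\begin{thm}\label{thm:upper}
Let $r=\min\{\mu_0+\Dmax,\,4P\sqrt Q\}$. For each of Algorithms 1 and 2, with probability at least $1-\delta$, the revenue constraint holds at all times and, for all $T\ge1$,
\begin{equation}\label{eq:main}
R(T)\le40P\sqrt{dH_TT\ell_T}+8rd\ell_T+64\,d\ell_*\Big(\frac{192P^2H_*\,\Dmax}{\alpha\mu_0(\alpha\mu_0+\Dmax)}+\frac{2\Dmax}{\alpha}\Big).
\end{equation}
\end{thm}

The proof is in Appendix C. Both $H_T$ and $H_*$ are $O(d)$ once $d\ge\log(\ell_T\ell_*/\delta)$. The term $2\Dmax/\alpha$ is dominated by its neighbor whenever $\mu_0(\eps+\Dmax)\le P^2d$. With $P,K,L,S,\delta$ constant and bounded rewards, \eqref{eq:main} therefore gives \eqref{eq:new}. The separate bound in \cite{zhang} for $TK\le d$ needs no counterpart, since there the trivial bound $(\mu_0+\Dmax)T$ is already $O(\sqrt{dT})$.

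We now show that Theorem \ref{thm:upper} cannot be improved in the worst case. Let $\mathcal C(d,K,\mu_0)$ be the class of instances with the following properties.
\begin{itemize}
\item There are $M=K2^{d-1}$ base arms, $|A_0|=K$, and $\Theta=\{A_0\}\cup\{A\subseteq E:|A|\le K\}$.
\item The reward is $f(A,w)=K^{-1/2}\sum_{e\in A}w_e$, so $P=1$. Also $S=3$ and $L=1/K$.
\item All expected rewards lie in $[0,1]$, and the baseline earns $\mu_0$.
\item The noise is independent standard Gaussian. The contexts are fixed in advance and revealed one round at a time.
\end{itemize}
The lower bound rests on the following lemma, proved in Appendix D.

\begin{lem}\label{lem:gauss}
Let $\xi\sim\mathcal N(0,I_m)$. A randomized procedure adaptively chooses a bounded number of vectors $a_s$ and observes each $\ip{a_s}{\xi}$ with independent standard Gaussian noise. Suppose that $\sum_s\|a_s\|_2^2\le m/1024$ always, and that the procedure outputs $\bar v\in[-1,1]^m$. Then $\Pr(\ip{\bar v}{\xi}>m/8)\le2\ee^{-m/2048}$.
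\end{lem}

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $K\ge1$, $\alpha\in(0,1)$, $\mu_0\in(0,1/2]$, and
\[
T\ge\frac{d^2}{\alpha^{3/2}\mu_0^2},\qquad d\ge C\log\log(\ee T).
\]
Suppose that a learner, which may know all these parameters, satisfies \eqref{eq:constraint} up to time $T$ with probability at least $3/4$ on every instance in $\mathcal C(d,K,\mu_0)$. Then on some instance in this class, with probability at least $1/2$,
\[
R(T)\ge c\Big(d\sqrt{T\log(\ee\mu_0^2T/d^2)}+\frac{d^2}{\alpha\mu_0}\log\frac{\ee}{\alpha}\Big).
\]
\end{thm}

The proof, in Appendix E, presents about $\log(1/\alpha)$ stages with geometrically decreasing gaps. What the learner saves in earlier stages is too little to pay for the next one, and each stage costs $\Omega(d^2/\eps)$.

\begin{cor}
Under the conditions of Theorem \ref{thm:lower}, let $\mu_0\ge\alpha/2$ and $\ee^{-d}\le\delta\le1/4$. The smallest regret bound that can be guaranteed on $\mathcal C(d,K,\mu_0)$ with probability $1-\delta$, together with the revenue constraint, is within universal constant factors of
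\[
d\sqrt{T\log(T/d^2)}+\frac{d^2}{\alpha\mu_0}\log\frac{\ee}{\alpha}.
\]
This holds whether or not $\mu_0$ is known.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:upper} with $P=1$, $Q=9$, $\Dmin=0$ and $\Dmax=1-\mu_0$. Then $r\le1$, $h_1=O(d)$ and $\ell_T=O(\log(T/d^2))$. Since $\eps\ge\alpha^2/2$, we have $\ell_*=O(\log(\ee/\alpha))=O(\log T)$. Hence $H_T$ and $H_*$ are $O(d)$, which gives the upper bound.

For the lower bound, $X=\mu_0^2T/d^2$ satisfies $X\ge\alpha^{-3/2}\ge(2\mu_0)^{-3/2}$. So $T/d^2\le4X^{7/3}$ and $\log(T/d^2)=O(\log(\ee X))$. Now apply Theorem \ref{thm:lower}.
\end{proof}

\section{Discussion and Conclusion}

Keeping a separate budget for each scale reduces the worst-case price of the revenue constraint from $d^2/\eps^2$ to $(d^2/\eps)\log(1/\eps)$, and the remaining logarithm is necessary. For example, take $\mu_0=1/2$ and $T\approx4d^2/\alpha^{3/2}$ with $\alpha$ small. With $\Dmin=0$, the bound \eqref{eq:old} exceeds $T$, whereas the minimax regret is of order $T\sqrt\alpha\log(1/\alpha)$.

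The upper bound also covers a time-varying baseline whose reward $\mu_t\in[\mu_0,\mu_{\max}]$ is announced each round, as in \cite{kazerouni}. Use $\mu_t$ on line \ref{line:known}, and replace the right sides of the tests on lines \ref{line:free} and \ref{line:paid} by $\mu_t-\eps$ and $\mu_t-c_j\eps$. A complete block of $c$ rounds then loses at most $c\eps$ against the baseline, and a failed test gives $c_j\eps<\min\{\mu_{\max},W_t\}$. The rest of the proof is unchanged. It yields \eqref{eq:main} with $\Dmax\mu_{\max}/\eps$ in place of $\Dmax/\alpha$, and with $\mu_{\max}$ in place of $\mu_0$ in $r$.

Our bounds match only for $d\gtrsim\log\log T$, and the lower bound uses exponentially many base arms. The optimal dependence on $M$ for small $M$ remains open. The constants have not been optimized, and we report no simulations.

\appendix

\section{Proof of Lemma 1}

Fix an estimator and an epoch $k$, and condition on the history at the stopping time when that epoch begins. Let $\theta^\circ$ and $G$ be the estimate and the matrix at that time. Within the epoch, let $Z=\sum x_{t,e}\eta_{t,e}$, summed over the observations used so far. Until the rescaling that ends the epoch, we have
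\begin{equation}\label{eq:id}
V(\hat\theta-\theta_*)=G(\theta^\circ-\theta_*)+Z,\qquad V\succeq G,\qquad D=\log\frac{\det V}{\det G}.
\end{equation}

We apply the method of mixtures \cite{abbasi}. Whether the estimator is updated at round $t$ is $\mathcal F_t$-measurable. By \eqref{eq:noise}, for each $\nu\in\mathbb R^d$, the process $\exp(\nu^\top Z-\frac12\nu^\top(V-G)\nu)$, stopped just before the rescaling, is a non-negative supermartingale starting at $1$. Its average over $\nu\sim\mathcal N(0,G^{-1})$ is $\exp(\frac12\|Z\|_{V^{-1}}^2-\frac12D)$. By Ville's inequality, with probability at least $1-\delta/(4k^2)$,
\begin{equation}\label{eq:mix}
\|Z\|_{V^{-1}}^2\le D+2\log(4k^2/\delta)\le D+h_k
\end{equation}
after step 1 of every update in the epoch, including the last. Since $\sum_k\delta/(4k^2)\le\delta/2$, this holds in all epochs with probability at least $1-\delta/2$.

On that event we show by induction that each epoch $k$ starts with $\|\theta^\circ-\theta_*\|_G^2\le h_k$. For $k=1$ this follows from $\lambda S^2=h_1$. If it holds for $k$, then \eqref{eq:id}, \eqref{eq:mix} and $(1+\sqrt2)^2<6$ give
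\[
\|\hat\theta-\theta_*\|_V\le\|\theta^\circ-\theta_*\|_G+\|Z\|_{V^{-1}}\le\sqrt{h_k}+\sqrt{D+h_k}\le\sqrt{6\max\{h_k,D\}}.
\]
At the start of every round $D<h_k$, which gives the bound in the lemma. When the epoch ends, $D\ge h_k$ and the squared error is at most $6D$. Multiplying $V$ by $h_k/(6D)$ reduces it to at most $h_k\le h_{k+1}$. This completes the induction. \qed

\section{Proof of Lemma 5}

Suppose that $\mathsf E_2$ has made $n$ updates and is in epoch $k$. By Lemma \ref{lem:block}, each update had $W_t>\tau/2$. By \eqref{eq:width} and the monotonicity of $h_k$, each had $z_t(B_t)>\tau^2/(96P^2h_k)$. By Lemma \ref{lem:pot}, each gain is therefore at least $(2+192P^2h_k/\tau^2)^{-1}$.

In every epoch so far, the updates other than the last have total gain less than $h_k$. Using $h_k=h_1+4\log k\le kh_1$, we obtain
\[
n\le k\Big(1+2h_k+\frac{192P^2h_k^2}{\tau^2}\Big)\le192\,k^3h_1\Big(1+\frac{P^2h_1}{\tau^2}\Big).
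\]
Thus $1+nQ/(dh_1)\le192k^3\ee^{\ell_*}$. Now use both inequalities of Lemma \ref{lem:pot} and the elementary bound $6\log k\le2(k-1)+3$:
\[
\Gamma\le2d\ell_*+2d\log192+6d\log k\le2d\ell_*+14d+2d(k-1)\le2d\ell_*+14d+\Gamma/2 .
\]
Since $\ell_*\ge1$, this gives $\Gamma\le32d\ell_*$. Then $k\le1+\Gamma/(4d)\le9\ell_*$, so $h_k\le H_*$. \qed

\section{Proof of Theorem 1}

We work on $\mathcal E$. Lemma \ref{lem:safe} gives the constraint. We divide the first $T$ rounds into three groups.

\paragraph{Free, paid and calibration rounds.}
If $A_t=B_t$, the regret is at most $W_t$ by \eqref{eq:opt}. In a calibration round, $\fl_t(B_t)<\muu_t$, so the regret is at most
\[
\fu_t(B_t)-\mul_t\le W_t+\muu_t-\mul_t\le2(\muu_t-\mul_t).
\]
In every case it is at most $2(\fu_t(A_t)-\fl_t(A_t))$. It is also at most $r$, by \eqref{eq:width} and because rewards lie in $[0,\mu_0+\Dmax]$.

Each of these rounds updates exactly one estimator with $A_t$. Fix an estimator and apply \eqref{eq:width} and \eqref{eq:potT} to its updates. At most $4d\ell_T$ of them have $z_t(A_t)>1$, and these contribute at most $4rd\ell_T$. By Cauchy--Schwarz, the others contribute at most
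\[
2P\sqrt{24H_T}\sqrt{4d\ell_TT}\le20P\sqrt{dH_TT\ell_T}.
\]
Adding the two estimators gives the first two terms of \eqref{eq:main}.

\paragraph{Waiting rounds in complete blocks.}
Let a block of level $j$ end with the paid round $t$, and compute $z_t=z_t(B_t)$ from $\mathsf E_2$. Since $2^j<2W_t$, inequality \eqref{eq:width} and Lemma \ref{lem:free} give $4^j\le96P^2H_*z_t$. By Lemma \ref{lem:block}, the waiting rounds of the block cost at most
\[
\min\Big\{\frac{192\rho P^2H_*}{\eps}z_t,\ \frac{\Dmax}{\alpha}\Big\}\le\Big(\frac{192\rho P^2H_*}{\eps}+\frac{\Dmax}{\alpha}\Big)\min\{1,z_t\}.
\]
Distinct blocks end with distinct updates of $\mathsf E_2$. By Lemmas \ref{lem:pot} and \ref{lem:free}, the sum of $\min\{1,z_t\}$ over those updates is at most $64d\ell_*$.

\paragraph{Waiting rounds in incomplete blocks.}
By Lemma \ref{lem:block} and \eqref{eq:width}, every level that occurs satisfies $\tau/2<2^j<4P\sqrt Q$. Since $h_1\ge4d$, we have $2P\sqrt Q/\tau\le\ee^{\ell_*/2}$. So at most $1+\log_2(4\ee^{\ell_*/2})\le4\ell_*$ levels occur. Each has at most one incomplete block, and these cost at most $4\ell_*\Dmax/\alpha$ in total.

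The last two groups together are bounded by the third term of \eqref{eq:main}. \qed

\section{Proof of Lemma 6}

Given the transcript, including the procedure's random choices, $\xi$ is Gaussian. Let $\hat\xi$ be its mean. Its covariance is $\Sigma=(I+\sum_sa_sa_s^\top)^{-1}\preceq I$, and $\operatorname{tr}(I-\Sigma)\le\sum_s\|a_s\|_2^2\le m/1024$. Therefore
\[
\det(I-\Sigma/2)=2^{-m}\det\big(I+(I-\Sigma)\big)\le2^{-m}\ee^{m/1024}.
\]
A Gaussian integral gives
\[
\mathbb E\big[\ee^{\|\xi\|_2^2/4}\,\big|\,\text{transcript}\big]=\frac{\exp\big(\frac14\hat\xi^\top(I-\Sigma/2)^{-1}\hat\xi\big)}{\det(I-\Sigma/2)^{1/2}}\ge2^{m/2}\ee^{-m/2048}\ee^{\|\hat\xi\|_2^2/4}.
\]
The left side has expectation $2^{m/2}$, so $\mathbb E\,\ee^{\|\hat\xi\|_2^2/4}\le\ee^{m/2048}$. By Markov's inequality, $\|\hat\xi\|_2\le\sqrt m/16$ except with probability $\ee^{-m/2048}$. In that case $\ip{\bar v}{\hat\xi}\le m/16$.

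Given the transcript, $\ip{\bar v}{\xi-\hat\xi}$ is a centered Gaussian of variance at most $m$. It exceeds $m/16$ with probability at most $\ee^{-m/512}$. A union bound finishes the proof. \qed

\section{Proof of Theorem 2}

We build a random instance with $J\le\log(\ee T)$ stages, and use it with two choices of parameters, one for each term. In this appendix $j$ and $k$ index stages.

\paragraph{The construction.}
Let $m=d-1$ and $q=1/16$. Draw independent $\zeta_1,\dots,\zeta_J\sim\mathcal N(0,I_m)$, and set
\[
\xi_J=\zeta_J,\qquad\xi_k=\sqrt{1-q^2}\,\zeta_k+q\,\xi_{k+1}\quad(k<J),\qquad\theta_*=(\xi_1/\sqrt m,\,1).
\]
Each $\xi_k$ is standard Gaussian and independent of $\zeta_{<k}=(\zeta_1,\dots,\zeta_{k-1})$. For $j\le k$, the vector $\xi_j-q^{k-j}\xi_k$ is a function of $\zeta_{<k}$. In particular, so is $\phi_k=\xi_1-q^{k-1}\xi_k$.

Label the base arms by vectors $v\in\{-1,1\}^m$, using each label $K$ times. Stage $k$ has an amplitude $0<g_k\le\mu_0q^{k-1}/8$. Put $s_k=g_k/q^{k-1}\le1/16$. Throughout stage $k$, an arm with label $v$ has the feature vector
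\[
\frac1{\sqrt K}\Big(\frac{s_kv}{\sqrt m},\ \mu_0-\frac{g_k}2-\frac{s_k\ip{v}{\phi_k}}m\Big).
\]
Its expected weight is $K^{-1/2}\big(\mu_0+g_k(\ip v{\xi_k}/m-\frac12)\big)$. Every arm of $A_0$ has feature vector $K^{-1/2}(0,\mu_0)$. Any rounds left after stage $J$ repeat its contexts; their regret is non-negative and is ignored.

Let $\mathcal G$ be the event that $\|\xi_k\|_2\le2\sqrt m$ and $\|\xi_k\|_1\ge3m/4$ for all $k$. Since $\mathbb E\|\xi_k\|_1=m\sqrt{2/\pi}$, Gaussian concentration gives $\Pr(\mathcal G^c)\le2J\ee^{-m/1000}$. Choose $C$ large enough that
\begin{equation}\label{eq:small}
2J\ee^{-m/2048}\le1/8 .
\end{equation}
Then $\Pr(\mathcal G^c)\le1/8$ and $m\ge3$.

On $\mathcal G$ we have $\|\theta_*\|_2^2\le5$, $|\ip v{\xi_k}|\le2m$ and $|\ip v{\phi_k}|\le4m$. All squared feature norms are then at most $(\frac1{256}+\frac9{16})/K\le L$, and all expected rewards lie in $[0,1]$. So the instance belongs to $\mathcal C(d,K,\mu_0)$. The learner's rule may be extended arbitrarily to inputs that cannot arise in this class.

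For $A\ne A_0$, let $v_A\in[-1,1]^m$ be the sum of the labels in $A$ divided by $K$. Let $v_{A_0}=0$. On $\mathcal G$, the best action in stage $k$ consists of the $K$ arms labeled $\operatorname{sign}(\xi_k)$. Hence, in stage $k$,
\begin{equation}\label{eq:rew}
\frac{g_k}4\le\Delta_t\le\frac{3g_k}2,\qquad f(A,w_t^*)-\mu_0\le g_k\Big(\frac{\ip{v_A}{\xi_k}}m-\frac12\Big)\quad(A\ne A_0).
\end{equation}

Now fix $k$ and condition on $\zeta_{<k}$, but not on $\mathcal G$. The contexts of stages $1,\dots,k$ are then determined, and baseline feedback does not depend on $\xi_k$. In stage $j\le k$, an arm labeled $v$ returns a known constant plus $\ip a{\xi_k}$ plus noise, where $a=g_jq^{k-j}v/(m\sqrt K)$. So, in the notation of Lemma \ref{lem:gauss}, each non-baseline round of stage $j$ adds at most
\begin{equation}\label{eq:energy}
g_j^2q^{2(k-j)}/m
\end{equation}
to $\sum_s\|a_s\|_2^2$.

\paragraph{The first term.}
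Let $X=\mu_0^2T/d^2\ge1$ and $J=1+\lfloor\log_{512}X\rfloor$. Give every stage length $n=\lfloor T/J\rfloor\ge T/(2J)$ and amplitude $g=m/\sqrt{2^{11}n}$. This amplitude is allowed, because $J\le2^{J-1}$ gives
\[
g^2\le2^{-10}\mu_0^2J/X\le2^{-10}\mu_0^2q^{2(J-1)}.
\]

Let $\bar v_k$ be the average of $v_{A_t}$ over stage $k$. The sum of \eqref{eq:energy} over all rounds of stages $1,\dots,k$ is at most $2ng^2/m=m/1024$. By Lemma \ref{lem:gauss} and \eqref{eq:small}, with probability at least $3/4$, the event $\mathcal G$ holds and $\ip{\bar v_k}{\xi_k}\le m/8$ for all $k$.

By \eqref{eq:rew}, every round of stage $k$ has regret at least $g(\frac14-\ip{v_{A_t}}{\xi_k}/m)$. On the event above,
\begin{equation}\label{eq:lb1}
R(T)\ge Jng/8\ge2^{-9}m\sqrt{JT}=\Omega\big(d\sqrt{T\log(\ee X)}\big).
\end{equation}

\paragraph{The second term.}
If $\alpha>2^{-16}$, the second term is $O(d^2/\mu_0)=O(d\sqrt T)$ and is covered by \eqref{eq:lb1}. So assume $\alpha\le2^{-16}$. Let $g_k=\mu_0q^{k-1}/8$, and let $J$ be the largest $k$ with $g_k\ge32\mu_0\sqrt\alpha$. Then $1\le J\le\log(\ee T)$ and $J=\Omega(\log(\ee/\alpha))$. Put
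\[
N_k=2^{-11}m^2/g_k^2,\qquad n_k=\lfloor N_k\rfloor,\qquad T_k=\Big\lfloor\frac{n_kg_k}{16\eps}\Big\rfloor,
\]
and give stage $k$ length $T_k$. Since $N_k\ge1$ and $g_k\ge32\eps$,
\begin{equation}\label{eq:sizes}
n_k\ge\frac{N_k}2,\qquad T_k\ge\max\Big\{2n_k,\frac{n_kg_k}{32\eps}\Big\},\qquad\sum_{j<k}n_jg_j\le\frac{N_kg_k}{15}\le\frac2{15}n_kg_k .
\end{equation}
The stages fit in the horizon, because $\sum_kT_k\le m^2/(\eps g_J)\le d^2/(\alpha^{3/2}\mu_0^2)\le T$.

Say that stage $k$ becomes \emph{saturated} when the learner plays a non-baseline action in it for the $n_k$-th time. For each $k$, consider the following procedure. Run the learner until some stage becomes saturated or stage $k$ ends, whichever comes first. If the run stops with stage $k$ saturated, output the average $\bar v_k$ of $v_{A_t}$ over its $n_k$ non-baseline rounds. Otherwise output $\bar v_k=0$.

Here $g_jq^{k-j}=g_k$, so by \eqref{eq:energy} this procedure always has
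\[
\sum_s\|a_s\|_2^2\le\sum_{j\le k}n_jg_k^2/m\le2N_kg_k^2/m=m/1024 .
\]
By Lemma \ref{lem:gauss} and \eqref{eq:small}, $\ip{\bar v_k}{\xi_k}\le m/8$ for all $k$ except with probability $1/8$. By hypothesis, the probability that $\mathcal G$ holds and the constraint fails is at most $1/4$. So with probability at least $1/2$, the event $\mathcal G$, the constraint and all $J$ inequalities hold together.

On this event no stage becomes saturated. For suppose that stage $k$ is the first to do so, at time $t$. By \eqref{eq:rew} and \eqref{eq:sizes},
\begin{align*}
\sum_{s\le t}\big[f(A_s,w_s^*)-(1-\alpha)\mu_0\big]
&\le\eps\sum_{j\le k}T_j+\frac32\sum_{j<k}n_jg_j-\frac38n_kg_k\\
&\le\Big(\frac{17}{240}+\frac15-\frac38\Big)n_kg_k<0,
\end{align*}
which contradicts the constraint.

The learner therefore plays $A_0$ at least $T_k-n_k\ge T_k/2$ times in each stage $k$, and each such round has regret at least $g_k/4$. Thus
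\begin{equation}\label{eq:lb2}
R(T)\ge\sum_{k=1}^J\frac{T_kg_k}8\ge\sum_{k=1}^J\frac{n_kg_k^2}{256\,\eps}\ge\frac{Jm^2}{2^{20}\eps}=\Omega\Big(\frac{d^2}{\alpha\mu_0}\log\frac{\ee}{\alpha}\Big).
\end{equation}

\paragraph{Choosing the instance.}
Take the construction with the larger of the bounds \eqref{eq:lb1} and \eqref{eq:lb2}. That bound holds together with $\mathcal G$ with probability at least $1/2$. So there is a value of $(\zeta_1,\dots,\zeta_J)$ in $\mathcal G$ for which it holds with conditional probability at least $1/2$. This value fixes $\theta_*$ and the whole context sequence, and gives the required instance. \qed

\end{document}
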